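# THE PRICE OF BREVITY IN FINITE LANGUAGES

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Pęski's model of learning, an agent predicts with the help of a theory, which is a set of universal statements (patterns) in a relational language. If the language is finite, complete, transitive and *tight*, every theory that guarantees a vanishing rate of mistakes implies a single pattern that does so too. We show that tightness does not follow from the other three assumptions. We give a finite, complete and transitive language of arity four, and a theory with three outcomes, such that the theory has mistake rate zero while its best consequence in $n\ge4$ variables has mistake rate exactly $1/(2\lfloor n/4\rfloor+2)$. In every finite, complete and transitive language that is not tight, each number in $[0,1/2]$ is the mistake rate of a theory with two outcomes, and the cost of brevity can vanish arbitrarily slowly. Such a language can even have the Ramsey property.

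## 1. Introduction

A long theory often has a short part that does all of its work. The theory of rational choice between pairs of goods forbids preference cycles of every length, but a student who is told only about cycles of length three predicts just as well. Is this a general feature of theories stated with a finite vocabulary?

Pęski's paper *Learning through Theories* provides a model in which to ask this question. An agent sees a sequence of distinct instances and predicts their outcomes. She knows only that the outcomes satisfy a theory. The theory is *informative* if some order of instances and some learning rule make her worst-case frequency of mistakes tend to zero. It is *brief* if it is a single universal statement.

Pęski proves two results for languages that are finite, complete, transitive and tight. Every informative theory implies a brief informative theory, and the mistake rates of all other theories are bounded away from zero.

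The first three assumptions are easy to interpret. The vocabulary is finite, the description of a tuple of instances determines how it can be extended, and all instances look alike. Tightness is a combinatorial condition that has to be checked separately in each language. All the finite languages in Pęski's paper satisfy it, and his one non-tight example is neither finite nor transitive. One might therefore expect tightness to be automatic, so that prediction and brevity never conflict under the first three assumptions.

We show that they do conflict, and we measure the conflict.

1. We add four relations to Pęski's language of customers and movies. The result is finite, complete and transitive. It expresses an informative theory with three outcomes whose best consequence in $n\ge 4$ variables has mistake rate exactly $1/(2\lfloor n/4\rfloor+2)$ (Theorem 1).
2. Every finite, complete and transitive language that is not tight violates both of Pęski's conclusions, already with two outcomes. All mistake rates between $0$ and $1/2$ occur, and short consequences can approach an informative theory arbitrarily slowly (Theorem 2). Thus, among these languages, tightness is exactly the condition for having no trade-off.
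3. A finite, complete and transitive language can fail to be tight even if it satisfies the full structural Ramsey theorem (Theorem 3).

Our languages are built on two trees introduced by Bodirsky, Hubička, and Konečný (2026), and our lower bounds use their inner-product colouring. The main new tool is a matching upper bound on the density of sets without short cycles (Lemma 5).

Sections 2 and 3 recall the model, and Section 4 describes the two languages. Sections 5, 6 and 7 state the three theorems. Section 8 discusses earlier work. The proofs are in the appendices.

## 2. Language

Let $X$ be a countably infinite set of *instances*. A *language* $\mathcal L$ is a set of relations on $X$, always including equality. It is *finite* if it has finitely many relations. Two tuples are *analogous* if they satisfy the same atomic formulas. A *copy* of a finite set is a set with an analogous enumeration.

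The language is *complete* if, whenever $\bar x$ and $\bar x'$ are analogous and $x\in X$, there is $x'$ such that $(\bar x,x)$ and $(\bar x',x')$ are analogous. It is *transitive* if any two instances are analogous. All languages in this paper are finite, complete and transitive. In the terms of model theory, they are transitive homogeneous structures in a finite relational signature.

Let $Y$ be a finite set of *outcomes*. A *state* is a map $\theta:X\to Y$. A *pattern of length $n$* is a statement $\forall x_1\dots\forall x_n\,F$, where $F$ is a Boolean combination of relations of $\mathcal L$ and formulas $\theta(x_i)=y$. A *theory* $T$ is a set of patterns.

We write $\mathcal M(T)$ for the set of states satisfying $T$, which we assume to be non-empty, and $\mathcal M(T;A)$ for the set of their restrictions to $A$. Theory $T$ *implies* $T'$ if $\mathcal M(T)\subseteq\mathcal M(T')$.

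We use three standard facts.

* **(P1)** By back-and-forth, analogous tuples are mapped to each other by an automorphism. Every finite set has a copy disjoint from any given finite set (Neumann's lemma; Lemma 10 in Pęski's paper).
* **(P2)** A non-empty set of states has the form $\mathcal M(T)$ if and only if it is closed in $Y^X$ and invariant under automorphisms. Indeed, each analogy class is defined by a quantifier-free formula, so each omitted finite configuration can be forbidden by a pattern.
* **(P3)** There are finitely many analogy classes of $n$-tuples. Hence the condition
$$\theta|_B\in\mathcal M(T;B)\quad\text{whenever }|B|\le n$$
is a single pattern of length $n$. We denote it by $T^{[n]}$. It is implied by $T$, and it implies every consequence of $T$ of length at most $n$.

A finite set $S$ is *generic* if, for every $\varepsilon>0$, there is a finite non-empty $A$ such that each $D\subseteq A$ with $|D|\ge\varepsilon|A|$ contains a copy of $S$. The language is *tight* if there is $\rho>0$ such that every finite $A$ has a generic subset of size at least $\rho|A|$.

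## 3. Learning

An *instance process* is a sequence $\bar x=(x_1,x_2,\dots)$ of distinct instances. A *learning rule* $\pi$ maps the past instances, their outcomes and the current instance to a probability distribution on $Y$. Let $U_t(\pi,\bar x,\theta)$ be the probability assigned to the correct outcome, averaged over the first $t$ periods.

**Definition 1.** The *mistake rate* of $T$ is
$$\mu(T)=\inf_{\bar x,\pi}\ \limsup_{t\to\infty}\ \sup_{\theta\in\mathcal M(T)}\bigl(1-U_t(\pi,\bar x,\theta)\bigr).$$
Theory $T$ is *informative* if some $\bar x$ and $\pi$ make the upper limit equal to zero.

By (P3), $\mu(T^{[n]})$ is the lowest mistake rate of a pattern of length $n$ implied by $T$.

Mistake rates can be computed on finite sets. For a sequence $\bar a$ of $t\geq 1$ distinct instances, put
$$v(T;\bar a)=\min_\pi\max_{\theta\in\mathcal M(T)}\bigl(1-U_t(\pi,\bar a,\theta)\bigr).$$

**Lemma 1.**

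*(i) We have $\mu(T)=\inf_{\bar a}v(T;\bar a)$, and the infimum in Definition 1 is attained. In particular, $T$ is informative if and only if $\mu(T)=0$.*

*(ii) If the sets $\mathcal M(T_i)$ decrease to $\mathcal M(T)$, then $\mu(T_i)$ decreases to $\mu(T)$.*

We also use the exponential-weights bound (Cesa-Bianchi and Lugosi (2006), Theorem 2.2). Given $K$ rules and a horizon $t$, there is one rule whose average loss $1-U_t$ exceeds that of the best of the $K$ rules, in every state, by at most
$$\sqrt{\frac{\ln K}{2t}}.\tag{3.1}$$

For $0\le\delta\le\frac12$, let $H(\delta)=-\delta\ln\delta-(1-\delta)\ln(1-\delta)$ and $\omega(\delta)=\sqrt{H(\delta)/2}$. Then $\omega(\delta)\to0$ as $\delta\to0$.

**Lemma 2.** *Let $\bar a$ enumerate a finite set $A$.*

*(i) Suppose that, for some fixed configuration on $A\setminus D$, all ways of filling $D\subseteq A$ with two given outcomes belong to $\mathcal M(T;A)$. Then $v(T;\bar a)\ge |D|/(2|A|)$.*

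*(ii) Let $Y=\{0,1\}$ and $\delta\le\frac12$. Suppose that each member of $\mathcal M(T;A)$ differs from some member of $\mathcal M(T';A)$ at no more than $\delta|A|$ instances. Then $v(T;\bar a)\le v(T';\bar a)+\omega(\delta)$.*

Both lemmas are proved in Appendix A.

## 4. Examples

Customers and movies are described by attributes, which are indexed by $\mathbb Q$. Each attribute takes values in a set $V$, equal to either $\{0,1\}$ or $\mathbb Q$. A *profile* is a function $\mathbb Q\to V$ with finitely many non-zero values. The set of customers $C$ and the set of movies $M$ are two disjoint copies of the set of profiles.

Customers are classified by reading their attributes upwards, and movies by reading them downwards. The *splits* of two customers and of two movies are
$$\alpha(c,c')=\min\{s:c(s)\ne c'(s)\},\qquad \beta(m,m')=\max\{s:m(s)\neq m'(s)\},$$
with $\alpha(c,c)=+\infty$ and $\beta(m,m)=-\infty$. The languages below can compare splits, but they cannot name an attribute.

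### 4.1. Netflix with attributes

Let $V=\{0,1\}$ and $X=C\times M$. For two instances, $\alpha$ denotes the split of their customers and $\beta$ the split of their movies. Language $\mathcal L_{\rm att}$ consists of the relations "same customer" and "same movie", together with the four relations
$$\gamma(x_1,x_2)\le\gamma'(x_3,x_4),\qquad \gamma,\gamma'\in\{\alpha,\beta\}.$$

### 4.2. Comparisons

Let $V=\mathbb Q$. Order the customers lexicographically: $c<c'$ if $c(s)<c'(s)$ at $s=\alpha(c,c')$. Order the movies in the same way, using $\beta$. An instance is a *comparison*
$$(c,c',m,m')\quad\text{with}\quad c<c',\quad m<m',\quad \alpha(c,c')=\beta(m,m').$$

Language $\mathcal L_{\rm comp}$ has two kinds of relations. The binary ones say that a specified customer of $x_1$ precedes a specified customer of $x_2$, and likewise for movies. The quaternary ones say that a specified split between $x_1$ and $x_2$ is at most a specified split between $x_3$ and $x_4$. A split between two instances is specified by choosing one customer from each, or one movie from each.

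**Lemma 3.** *Languages $\mathcal L_{\rm att}$ and $\mathcal L_{\rm comp}$ are finite, complete and transitive.*

The proof is in Appendix B.

## 5. Informative and brief theories

The next two definitions apply to both choices of $V$.

A rectangle $\{c,c'\}\times\{m,m'\}$ is *separable* if $\alpha(c,c')>\beta(m,m')$. In that case no attribute distinguishes both the customers and the movies. A set $D\subseteq C\times M$ is *saturated* if, for every separable rectangle,
$$(c,m),\ (c',m),\ (c',m')\in D\quad\Longrightarrow\quad(c,m')\in D.$$
Product sets are saturated, and so are intersections of saturated sets. We write $\operatorname{sat}(E)$ for the smallest saturated set containing $E$.

A *$k$-cycle of $D$ at attribute $s$* consists of customers $c_i,c_i'$ and movies $m_i,m_i'$, with $i$ taken modulo $k$, such that for all $i$ and $j$,
$$(c_i,m_i),\ (c_i',m_i),\ (c_i',m_i'),\ (c_{i+1},m_i')\in D,$$
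$$\alpha(c_1,c_1')=s=\beta(m_1,m_1'),$$
$$\alpha(c_i,c_j),\ \alpha(c_i',c_j')\ >\ s\ >\ \beta(m_i,m_j),\ \beta(m_i',m_j').$$
Thus attribute $s$ separates two groups of customers and two groups of movies, and the cycle goes $k$ times around these four groups.

Now take the language $\mathcal L_{\rm att}$ and $Y=\{0,1,2\}$. Outcome $0$ means that the movie is not offered to the customer. Outcomes $1$ and $2$ mean that it is offered and liked, or offered and disliked. Let $D(\theta)=\{x:\theta(x)\ne0\}$, and consider the patterns

* $F_0$: the set $D(\theta)$ is saturated;
* $F_k$, for $k\ge1$: the set $D(\theta)$ has no $k$-cycle.

With one variable for each listed pair, $F_0$ has length $4$ and $F_k$ has length $4k$. Let $T_*=\{F_0,F_1,F_2,\dots\}$.

**Theorem 1.** *In the finite, complete and transitive language $\mathcal L_{\rm att}$, with $Y=\{0,1,2\}$, theory $T_*$ is informative. For every $n\ge4$,*
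$$\mu\bigl(T_*^{[n]}\bigr)=\mu\bigl(\{F_0,\dots,F_{\lfloor n/4\rfloor}\}\bigr)=\frac1{2\lfloor n/4\rfloor+2}.$$
*In particular, no finite set of patterns implied by $T_*$ is informative.*

The lower bound covers every consequence of $T_*$, so it does not depend on how the theory is axiomatized. A teacher who is limited to $n$ variables can give no better guarantee than by stating the first axioms.

The proof, in Appendix C, rests on two lemmas. The first produces large sets without short cycles.

**Lemma 4.** *Let $f(c,m)=\sum_t\phi_t(c(t))\,\psi_t(m(t))$, where $\phi_t,\psi_t:V\to\mathbb Z$ and each such sum has finitely many non-zero terms. On a separable rectangle,*
$$f(c,m)-f(c',m)+f(c',m')-f(c,m')=0.\tag{5.1}$$
*On a $k$-cycle at $s$,*
$$\begin{aligned}&\sum_{i=1}^k\bigl[f(c_i,m_i)-f(c_i',m_i)+f(c_i',m_i')-f(c_{i+1},m_i')\bigr]\\&\qquad=k\,\bigl[\phi_s(c_1(s))-\phi_s(c_1'(s))\bigr]\bigl[\psi_s(m_1(s))-\psi_s(m_1'(s))\bigr].\end{aligned}\tag{5.2}$$

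For $V=\{0,1\}$, take $f(c,m)=c\cdot m=\sum_t c(t)m(t)$. The right side of (5.2) is then $\pm k$. Hence the $q$ sets
$$D_{q,r}=\{(c,m):c\cdot m\equiv r \pmod q\},\qquad r=0,\dots,q-1,\tag{5.3}$$
partition $X$, are saturated, and have $k$-cycles only if $q$ divides $k$.

The second lemma shows that their density is asymptotically the largest possible. Let $A_N$ be the set of the $4^N$ pairs of $\{0,1\}$-valued profiles supported in $\{1,\dots,N\}$. Say that a cycle at $s$ is *based at* $(c,m,s)$ if $\alpha(c,c_1)>s>\beta(m,m_1)$.

**Lemma 5.** *Let $D\subseteq A_N$ be saturated, $k\ge1$, and $a,b\in\{0,1\}$. Draw $s$ uniformly from $\{1,\dots,N\}$, and then $(c,m)$ uniformly from the pairs in $A_N$ with $c(s)=a$ and $m(s)=b$. The probability that $(c,m)\in D$ and that $D$ has no $j$-cycle with $j\le k$ based at $(c,m,s)$ is at most*
$$\frac1{k+1}+\frac{2k}{\sqrt N}.$$

The idea is that saturation cuts $D$ locally into complete bipartite pieces. One trip around the four groups at $s$ leads from a piece to another piece. A martingale argument shows that, at a typical attribute, the trip nearly preserves size. Without short cycles, $k$ trips visit $k+1$ different pieces of about the same size, and this limits the density.

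## 6. Characterization of languages without a trade-off

The next theorem describes what happens in every non-tight language.

**Theorem 2.** *Suppose that $\mathcal L$ is finite, complete and transitive, but not tight. Let $Y=\{0,1\}$.*

*(i) Every number in $[0,\frac12]$ is the mistake rate of some theory.*

*(ii) For every sequence $\gamma_n\in[0,\frac12]$ tending to zero, there is an informative theory $T$ with $\mu(T^{[n]})\ge\gamma_n$ for all $n$.*

The proof is in Appendix D. With two outcomes a coin toss guarantees the rate $\frac12$, so part (i) says that every conceivable rate occurs.

**Corollary 1.** *For a finite, complete and transitive language and $Y=\{0,1\}$, the following are equivalent.*

1. *The language is tight.*
2. *Every informative theory implies an informative pattern.*
3. *The mistake rates of non-informative theories are bounded away from zero.*
4. *Some number in $[0,\frac12]$ is not the mistake rate of any theory.*

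*Proof.* That (1) implies (2) and (3) is the content of Pęski's Corollary 1 and Theorem 1. Clearly (3) implies (4). By Theorem 2, each of (2) and (4) implies (1). ∎

## 7. Tightness of languages

Tightness is a property of dense subsets, and one may hope to derive it from the corresponding property of colourings.

A language is *Ramsey* if the following holds for every tuple $\bar a$, every finite colouring of the tuples analogous to $\bar a$, and every finite $B\subseteq X$: there is a copy of $B$ in which all tuples analogous to $\bar a$ have the same colour. In particular, in a transitive Ramsey language, every finite set has a copy inside one class of any finite partition of $X$.

**Theorem 3.** *Neither $\mathcal L_{\rm att}$ nor $\mathcal L_{\rm comp}$ is tight. More precisely, for every $N\ge1$, each has a finite set of instances, of size $4^N$ and $N4^{N-1}$ respectively, in which every generic subset has relative size at most $3N^{-1/4}$. Moreover, $\mathcal L_{\rm comp}$ is Ramsey.*

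The proof is in Appendix E. Thus both conclusions of Theorem 2 hold in a finite, complete, transitive Ramsey language.

Both of our languages use relations of arity four. We do not know whether every finite, complete and transitive language of arity two, or of arity three, is tight.

## 8. Review of literature

The model, the notions of genericity and tightness, and the positive half of Corollary 1 are due to Pęski. Lemma 1 adapts the block construction in the proof of his Lemma 14. Theories with no finite universal axiomatization have long been known in measurement theory (Scott and Suppes (1958)). Theorem 1 concerns a stronger failure, in which no finite set of consequences recovers even the long-run predictive guarantee.

The closest mathematical work is that of Bodirsky, Hubička, and Konečný (2026). They disprove the Ramsey expansion conjecture using two binary trees that read a common chain of levels in opposite directions. We take from them the trees, the extension argument of Appendix B, the colouring (5.3), and the rectangle computation that Lemma 4 extends. The inner-product colouring appears earlier in Brenner, Hubička, Jahel, and Nešetřil (2026). Carnevale, Feller, Karl, and Pinsker (2027) use a product of two related trees to refute Thomas's conjecture.

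Those constructions give colourings in which many colours are unavoidable. That does not bound the size of generic subsets, which is what Lemma 5 does. Moreover, $\mathcal L_{\rm comp}$ is Ramsey, so it has no colouring obstruction at all. The proof of Lemma 5 combines two classical devices, orthogonality of martingale increments and the pigeonhole argument behind Poincaré recurrence.

In extremal combinatorics, tightness corresponds to a jump at zero. Define the relative Turán density of a family of finite sets as the largest $\delta$ such that every finite $A$ has a subset of size at least $\delta|A|$ with no copy of a member of the family. For edges of uniform hypergraphs, Erdős (1964) implies that the positive densities are bounded away from zero. For ordered graphs, the same follows from the characterization of density zero in Bradač et al. (2025). By Theorem 3 and the first step of Appendix D, finite families have arbitrarily small positive densities in a homogeneous Ramsey structure with a finite relational signature.

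Other separations of colouring from density appear in Reiher, Rödl, and Sales (2024). Mubayi and Zhao (2007) show that there is no jump at zero for a different parameter, the co-degree density.

## References

Bodirsky, M., J. Hubička, and M. Konečný (2026): "A Counterexample to the Ramsey Expansion Conjecture," arXiv:2612.28215.

Bradač, D., L. Gishboliner, F. Illingworth, O. Janzer, A. Ranganathan, L. Versteegen, and E. Williams (2025): "Palettes Determine Relative Turán Densities for Ordered Graphs," arXiv:2511.21571.

Brenner, S., J. Hubička, C. Jahel, and J. Nešetřil (2026): "Parity Obstructions to Precompact Ramsey Expansions," arXiv:2611.38698.

Carnevale, R., R. Feller, L. Karl, and M. Pinsker (2027): "Encodings into Finitely Homogeneous Structures: Thomas' Conjecture," arXiv:2612.46848.

Cesa-Bianchi, N., and G. Lugosi (2006): *Prediction, Learning, and Games*. Cambridge University Press.

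Erdős, P. (1964): "On Extremal Problems of Graphs and Generalized Graphs," *Israel Journal of Mathematics*, 2, 183–190.

Kechris, A. S., V. G. Pestov, and S. Todorčević (2005): "Fraïssé Limits, Ramsey Theory, and Topological Dynamics of Automorphism Groups," *Geometric and Functional Analysis*, 15, 106–189.

Mubayi, D., and Y. Zhao (2007): "Co-degree Density of Hypergraphs," *Journal of Combinatorial Theory, Series A*, 114, 1118–1132.

Nguyen Van Thé, L. (2009): "Ramsey Degrees of Finite Ultrametric Spaces, Ultrametric Urysohn Spaces and Dynamics of Their Isometry Groups," *European Journal of Combinatorics*, 30, 934–945.

Pęski, M.: "Learning through Theories," working paper, University of Texas at Austin.

Reiher, C., V. Rödl, and M. Sales (2024): "Colouring versus Density in Integers and Hales–Jewett Cubes," *Journal of the London Mathematical Society*, 110.

Scott, D., and P. Suppes (1958): "Foundational Aspects of Theories of Measurement," *Journal of Symbolic Logic*, 23, 113–128.

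## Appendix A. Mistake rates

### A.1. Proof of Lemma 1

Let $\lambda=\inf_{\bar a}v(T;\bar a)$. For any process and rule, the worst-case average loss at period $t$ is at least $v(T;(x_1,\dots,x_t))\ge\lambda$.

Conversely, choose $\bar a^j$ of length $t_j$ with $v(T;\bar a^j)\le\lambda+1/j$. For $j=1,2,\dots$ in turn, present $jt_{j+1}$ sequences analogous to $\bar a^j$. By (P1), these blocks can all be chosen disjoint, and each has the same value of $v$ as its original. On each block use an optimal rule for that block, ignoring earlier observations.

If period $t$ falls in a block of type $j\ge2$, then $t\ge(j-1)t_j$. So the unfinished block is a vanishing fraction of the history. A finished block of type $i$ has average loss at most $\lambda+1/i$ in every state, and each type occurs finitely often. The upper limit in Definition 1 is therefore at most $\lambda$. This proves (i).

For (ii), compactness gives $\mathcal M(T_i;A)=\mathcal M(T;A)$ for each finite $A$ and all large $i$. Hence
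$$\inf_i\mu(T_i)=\inf_{\bar a}\inf_i v(T_i;\bar a)=\mu(T).\qquad∎$$

### A.2. Proof of Lemma 2

For (i), choose the outcomes on $D$ by independent fair coins. Each prediction on $D$ is then wrong with probability at least $\frac12$.

For (ii), let $\pi$ be optimal for $T'$ on $\bar a$. For each $B\subseteq A$ with $|B|\le\delta|A|$, define a rule $\pi_B$. It flips the observed outcomes on $B$ before passing them to $\pi$, and flips the predictions of $\pi$ on $B$.

If the true configuration differs from $\tau'\in\mathcal M(T';A)$ exactly on $B$, then the loss of $\pi_B$ equals the loss of $\pi$ on $\tau'$. There are at most $e^{H(\delta)|A|}$ sets $B$, so (3.1) gives the claim. ∎

## Appendix B. Proof of Lemma 3

Finiteness and transitivity are immediate from the definitions.

Let $G_C$ be the group of permutations of $C$ that preserve the values of $\alpha$ and, when $V=\mathbb Q$, the order. Define $G_M$ in the same way, using $\beta$. An increasing bijection $\varphi$ of $\mathbb Q$ acts on profiles by $c\mapsto c\circ\varphi^{-1}$. All these maps induce automorphisms of both languages, and they preserve separable rectangles and cycles.

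For a tuple or finite set of instances, let $\Lambda$ denote the set of finite splits among its customers and among its movies. Completeness follows from the next statement.

**Claim B.** *Two analogous tuples are mapped to each other by some $\varphi$ followed by an element of $G_C\times G_M$. If they have the same set $\Lambda$, then $\varphi$ can be the identity.*

*Proof.* Analogy induces bijections between the customers and between the movies of the two tuples. It also induces an increasing bijection between their sets $\Lambda$. Extend the latter to $\varphi$, taking the identity if the sets coincide.

After applying $\varphi$, we have a finite map $c_i\mapsto d_i$ of customers that preserves $\alpha$ and, if relevant, the order. By back-and-forth, it is enough to extend any such map to one new customer $c$.

Let $s=\max_i\alpha(c,c_i)$, let $I$ be the set of maximizers, and fix $i\in I$. The profiles $c_j$ with $j\in I$ agree below $s$, and hence so do the corresponding $d_j$. Obtain $d$ from $d_i$ by changing only its value at $s$, as follows.

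* If $V=\{0,1\}$, all $c_j(s)$ with $j\in I$ are equal, because they differ from $c(s)$. So all $d_j(s)$ with $j\in I$ are equal. Let $d(s)$ be the other value.
* If $V=\mathbb Q$, the values $d_j(s)$ with $j\in I$ are ordered like the values $c_j(s)$. Place $d(s)$ among the former as $c(s)$ is placed among the latter.

Then $d$ has the required split and order with each $d_j$, $j\in I$. For $j\notin I$, we have $\alpha(d_i,d_j)=\alpha(c_i,c_j)=\alpha(c,c_j)<s$. Below $s$, the profile $c$ agrees with $c_i$ and $d$ agrees with $d_i$. So the split and order are correct in this case too.

Movies are treated in the same way, with the order of attributes reversed. ∎

## Appendix C. Proofs of Section 5

### C.1. Proof of Lemma 4

Consider one attribute $t$ at a time. On a separable rectangle, either $c(t)=c'(t)$ or $m(t)=m'(t)$, so $t$ contributes zero to (5.1).

On a cycle at $s$, all customers agree at each $t<s$, and the terms with a common movie cancel. All movies agree at each $t>s$, and the terms with a common customer cancel. At $t=s$, each of the $k$ brackets on the left of (5.2) contributes the displayed product of differences. ∎

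### C.2. Proof of Lemma 5

A *cell at $s$* is a set $I\times J\subseteq A_N$ obtained by fixing the customer's attributes below $s$ and the movie's attributes above $s$. Write $I=I_0\cup I_1$ and $J=J_0\cup J_1$, where
$$I_0=\{c\in I:c(s)=a\},\qquad J_0=\{m\in J:m(s)=b\},$$
and $I_1,J_1$ are the complements. The experiment in the lemma draws a uniform $s$, a uniform cell at $s$, and a uniform point of $I_0\times J_0$.

*Step 1: a typical cell is balanced.* Let $d(\cdot,\cdot)$ denote the density of $D$ in a product set. The *imbalance* of a cell is
$$\Delta=\frac1{|I|}\sum_{c\in I}\bigl|d(c,J_0)-d(c,J_1)\bigr|+\frac1{|J|}\sum_{m\in J}\bigl|d(I_0,m)-d(I_1,m)\bigr|.$$

Fix $c$, and reveal the attributes of a uniform movie $m$ in the order $N,N-1,\dots,1$. The conditional probability that $(c,m)\in D$ is a martingale. Its increment at attribute $s$ is $\pm\frac12\bigl(d(c,J_0)-d(c,J_1)\bigr)$. The increments are orthogonal and the total variance is at most $\frac14$, so
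$$\sum_{s=1}^N\mathbb E\bigl(d(c,J_0)-d(c,J_1)\bigr)^2\le1.$$

Average over $c$ and apply the Cauchy–Schwarz inequality. For a uniform $s$ and a uniform cell, the first term of $\Delta$ has expectation at most $N^{-1/2}$. Revealing the attributes of a customer in increasing order gives the same bound for the second term. Thus
$$\mathbb E\,\Delta\le 2/\sqrt N.\tag{C.1}$$

*Step 2: boxes and their successors.* Fix a cell. Arrange its four quarters in the cyclic order
$$I_0\times J_0,\qquad I_1\times J_0,\qquad I_1\times J_1,\qquad I_0\times J_1 .$$
Two consecutive quarters form a half of the cell. In a half $I\times J_l$ we have $\alpha\ge s>\beta$, and in a half $I_l\times J$ we have $\alpha>s\ge\beta$. So all rectangles in a half are separable.

View $D$ as a bipartite graph on customers and movies. By saturation, each connected component of its restriction to a half, or to a quarter, is complete bipartite.

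Call the edge set of a component in a quarter a *box*, provided it is non-empty. Let $w(B)$ be the fraction of the quarter occupied by box $B$, and put $w(\varnothing)=0$. The boxes of one quarter have disjoint sets of customers and disjoint sets of movies. The Cauchy–Schwarz inequality therefore gives
$$\sum_{B\text{ in one quarter}}\sqrt{w(B)}\le1.\tag{C.2}$$

Given a box $B$, consider the half formed by its quarter and the next quarter. Take the component of $D$ in that half which contains $B$, and let $\sigma B$ be its part in the next quarter. This is a box or the empty set. Put $\sigma\varnothing=\varnothing$. Distinct boxes cannot have the same non-empty successor.

In the half $I\times J_0$, consider a component $(R_0\cup R_1)\times S$ with $R_l\subseteq I_l$. It satisfies
$$\bigl|w(R_0\times S)-w(R_1\times S)\bigr|=\frac1{|J_0|}\sum_{m\in S}\bigl|d(I_0,m)-d(I_1,m)\bigr|.$$
The corresponding identities hold in the other three halves. Summing over all components of all four halves gives
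$$\sum_{\text{all boxes }B}\bigl|w(B)-w(\sigma B)\bigr|\le2\Delta.\tag{C.3}$$

*Step 3: recurrence.* Let $\tau=\sigma^4$. From now on, $B$ ranges over the boxes of $I_0\times J_0$. For each $l$, the non-empty sets $\sigma^lB$ are distinct boxes of one quarter. So (C.3) and the triangle inequality give
$$\sum_B\bigl|w(B)-w(\tau^jB)\bigr|\le2j\Delta.\tag{C.4}$$

Suppose that $\tau^jB=B$ for some $j\geq 1$. Consecutive boxes in $B,\sigma B,\dots,\sigma^{4j}B$ alternately have the same set of movies and the same set of customers. Choose $m_1,c_1',m_1',c_2,\dots,m_j',c_1$ from these $4j$ common sets, in order. Boxes are complete bipartite, so these elements form a $j$-cycle. It is based at $(c,m,s)$ for every $(c,m)\in I_0\times J_0$.

Call the cell *good* if $D$ has no $j$-cycle with $j\le k$ based at these triples. In a good cell, the non-empty sets among $B,\tau B,\dots,\tau^kB$ are distinct. Using (C.2) twice,
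$$\sum_{j=0}^k\sum_B\sqrt{w(B)\,w(\tau^jB)}\le\sum_B\sqrt{w(B)}\le1.$$
We have $\sqrt{ww'}\ge\min(w,w')\ge w-|w-w'|$ and $\sum_Bw(B)=d(I_0,J_0)$. By (C.4), the left side is at least
$$(k+1)\,d(I_0,J_0)-k(k+1)\Delta.$$
Hence $d(I_0,J_0)\le\frac1{k+1}+k\Delta$ in every good cell.

The probability in the lemma is $\mathbb E\bigl[\mathbf 1_{\rm good}\,d(I_0,J_0)\bigr]$, so (C.1) completes the proof. ∎

### C.3. Proof of Theorem 1: the upper bound

Let $T_k=\{F_0,\dots,F_k\}$ with $k\ge1$, and let $N=2h$. For $\theta\in\mathcal M(T_k)$, the set $D(\theta)\cap A_N$ is saturated. Averaging Lemma 5 over the four choices of $(a,b)$ shows that its density in $A_N$ is at most $\frac1{k+1}+\frac{2k}{\sqrt N}$.

There are few saturated subsets of $A_N$. To see this, partition $A_N$ into $2^N$ blocks by fixing the customer's attributes $1,\dots,h$ and the movie's attributes $h+1,\dots,N$. All rectangles in a block are separable. So, within a block, a saturated set is determined by the partition of the $2^{h+1}$ vertices into connected components. The number $K$ of saturated subsets therefore satisfies
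$$\ln K\le 2^N\,2^{h+1}\ln 2^{h+1}=o(4^N).$$

For each saturated $D\subseteq A_N$, take the rule that predicts $0$ outside $D$ and tosses a fair coin between $1$ and $2$ on $D$. The rule with $D=D(\theta)\cap A_N$ has average loss equal to half the density of $D$. Apply (3.1) and Lemma 1, and let $N\to\infty$. This gives
$$\mu(T_k)\le\frac1{2(k+1)}.$$

Since $T_*$ implies every $T_k$, it is informative. If $k=\lfloor n/4\rfloor\ge1$, then $T_*^{[n]}$ implies $T_k$, so
$$\mu\bigl(T_*^{[n]}\bigr)\le\mu(T_k)\le\frac1{2\lfloor n/4\rfloor+2}.$$

### C.4. Proof of Theorem 1: the lower bound

Let $q=\lfloor n/4\rfloor+1$, so that $n\le4q-1$. We claim that every state $\theta$ with $D(\theta)=D_{q,r}$ satisfies $T_*^{[n]}$.

This suffices. Each finite $A$ meets some $D_{q,r}$ in at least $|A|/q$ instances, and the outcomes $1$ and $2$ are unrestricted there. Lemmas 1 and 2(i) then give $\mu(T_*^{[n]})\ge1/(2q)$.

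To prove the claim, fix $B\subseteq X$ with $|B|\le n$. Put $E=B\cap D_{q,r}$. Since $D_{q,r}$ is saturated, $\operatorname{sat}(E)\subseteq D_{q,r}$. Let $\theta'$ equal $\theta$ on $\operatorname{sat}(E)$ and $0$ elsewhere. Then $\theta'$ agrees with $\theta$ on $B$ and satisfies $F_0$. It remains to show that $\operatorname{sat}(E)$ has no $k$-cycle for any $k$.

Let $E_1,E_2,\dots$ be the edge sets of the connected components of the bipartite graph $E$. Product sets are saturated, so $\operatorname{sat}(E_i)$ uses only the vertices of $E_i$. The union of these vertex-disjoint saturated sets is saturated, and hence equals $\operatorname{sat}(E)$.

Suppose that there is a $k$-cycle, and take $k$ minimal. The cycle lies in some $\operatorname{sat}(E_i)$. It visits four disjoint groups of vertices in cyclic order, so a repeated vertex would cut out a shorter cycle. Thus its $4k$ vertices are distinct.

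The cycle lies in $D_{q,r}$, so $q$ divides $k$. The connected graph $E_i$ therefore has at least $4q$ vertices and at most $4q-1$ edges. It must be a tree.

On a tree we can choose integers $u(c)$ and $u'(m)$ such that
$$c\cdot m=u(c)+u'(m)$$
holds on every edge. By (5.1), the pairs of vertices of $E_i$ satisfying this equation form a saturated set. So the equation holds on $\operatorname{sat}(E_i)$. The alternating sum of $c\cdot m$ around the cycle is then zero, whereas (5.2) says that it is $\pm k$. This contradiction proves the claim and the theorem. ∎

## Appendix D. Proof of Theorem 2

Identify a state with its support $\theta^{-1}(1)$. Call a theory *monotone* if every subset of one of its states is also one of its states. The theory whose only state is $\varnothing$ has $v=0$ on every sequence. Hence, by Lemmas 1 and 2(ii), for $\delta\le\frac12$ and finite non-empty $A$,
$$|\theta\cap A|\le\delta|A|\ \text{ for all }\theta\in\mathcal M(T)\quad\Longrightarrow\quad\mu(T)\le\omega(\delta).\tag{D.1}$$

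### D.1. Sparse theories that are not informative

List the non-generic finite sets as $S_1,S_2,\dots$. Let $P_k$ be the monotone theory which says that the support contains no copy of any of $S_1,\dots,S_k$. Let $P_0$ be the empty theory. These theories have two properties.

**(a)** *For each $k$ there is $\varepsilon_k>0$ such that every finite $A$ contains a state of $P_k$ of size at least $\varepsilon_k|A|$.*

Indeed, since $S_i$ is not generic, every finite set has a subset with no copy of $S_i$ whose relative size is at least a positive constant. Pass to such subsets for $i=1,\dots,k$ in turn. We take $\varepsilon_0=1$. By Lemmas 1 and 2(i), $\mu(P_k)\ge\varepsilon_k/2$.

**(b)** *For each $\delta>0$ there are $k$ and a finite non-empty $A_0$ such that $|\theta\cap A_0|\le\delta|A_0|$ for all states $\theta$ of $P_k$.*

Indeed, the language is not tight, so some $A_0$ has no generic subset of size at least $\delta|A_0|$. Take $k$ so large that all non-generic subsets of $A_0$ appear among $S_1,\dots,S_k$.

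### D.2. Proof of part (i)

We first show that mistake rates can be lowered in small steps.

**Claim D.** *Let $T$ be monotone, $0\le a<\mu(T)$, and $\eta>0$. There is a monotone theory $T'$ that implies $T$ and satisfies $a<\mu(T')\le a+\eta$.*

*Proof.* Choose $0<\delta\le\frac12$ with $\omega(\delta)\le\eta$. Apply (b) with $\delta^2$ in place of $\delta$ to obtain $k$ and $A_0$.

For $j\ge0$, consider the states of $T$ that are unions of $j$ states of $P_k$. This set is closed by compactness. It is also invariant and closed under taking subsets. By (P2), it is $\mathcal M(T_j)$ for a monotone theory $T_j$. The only state of $T_0$ is $\varnothing$, so $\mu(T_0)=0$.

We have $\mu(T_{j+1})\le\mu(T_j)+\eta$ for every $j$. There are two cases.

* If $j+1\le1/\delta$, every state of $T_{j+1}$ has at most $\delta|A_0|$ points in $A_0$. So $\mu(T_{j+1})\le\eta$ by (D.1).
* If $j+1>1/\delta$, fix any finite $A$. Write a state of $T_{j+1}$ as a disjoint union of $j+1$ states of $P_k$, and remove the one with the fewest points in $A$. This gives a state of $T_j$ and changes at most $\delta|A|$ outcomes in $A$. Now apply Lemmas 2(ii) and 1.

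Next, fix any finite $A$. Apply (a) $j$ times, each time to the part of $A$ not yet covered. We obtain a union $Z$ of $j$ states of $P_k$ with $|A\setminus Z|\le(1-\varepsilon_k)^j|A|$. If $\theta$ is a state of $T$, then $\theta\cap Z$ is a state of $T_j$. So for all large $j$, Lemmas 2(ii) and 1 give
$$\mu(T)\le\mu(T_j)+\omega\bigl((1-\varepsilon_k)^j\bigr).$$

Hence $\mu(T_j)>a$ for some $j$. The first such $T_j$ has mistake rate at most $a+\eta$. ∎

The empty theory is monotone and has mistake rate $\frac12$. Given $0\le a<\frac12$, start from it and apply Claim D repeatedly, with $\eta=1,\frac12,\frac13,\dots$. We obtain decreasing sets of states whose mistake rates converge to $a$. Their intersection is closed and invariant, and it contains the state $\varnothing$. By (P2) and Lemma 1(ii), it defines a theory with mistake rate $a$.

### D.3. Proof of part (ii)

Choose $n_1<n_2<\cdots$ such that $\gamma_n\le\varepsilon_k/2$ whenever $n\ge n_k$. Let $T$ say:

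> For every $k\geq 1$, if the support has at least $n_k$ elements, then it satisfies $P_k$.

This condition is invariant, and each violation has a finite witness. So it defines a theory.

Given $0<\delta\le\frac12$, take $k$ and $A_0$ from (b). Let $A$ be a union of disjoint copies of $A_0$ with $\delta|A|\ge n_k$. A state of $T$ either satisfies $P_k$ or has fewer than $n_k$ points. In both cases it has at most $\delta|A|$ points in $A$. By (D.1), $\mu(T)\le\omega(\delta)$. Since $\delta$ is arbitrary, $T$ is informative.

Now fix $n$. Let $k$ be the largest index with $n_k\le n$, or $k=0$ if there is none. Suppose that $\theta$ satisfies $P_k$ and $|B|\le n$. Then $\theta\cap B$ satisfies $P_1,\dots,P_k$ and has fewer than $n_{k+1}$ points, so it is a state of $T$. It agrees with $\theta$ on $B$. Therefore $P_k$ implies $T^{[n]}$, and
$$\mu(T^{[n]})\ge\mu(P_k)\ge\varepsilon_k/2\ge\gamma_n.\qquad∎$$

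## Appendix E. Proof of Theorem 3

With $k=\lfloor N^{1/4}\rfloor$, the bound in Lemma 5 is at most $3N^{-1/4}$.

### E.1. Netflix with attributes

Suppose that $E$ is finite and $\operatorname{sat}(E)$ has a $j$-cycle. By Claim B, the same is true for every copy of $E$. The sets $D_{j+1,r}$ are saturated and have no $j$-cycle, so none of them contains a copy of $E$. One of them covers at least a fraction $1/(j+1)$ of any given finite set. Hence $E$ is not generic.

Thus, if $E\subseteq A_N$ is generic, then $\operatorname{sat}(E)\subseteq A_N$ has no $j$-cycle for any $j$. Averaging Lemma 5 over $(a,b)$ gives $|E|\le3N^{-1/4}|A_N|$.

### E.2. Comparisons

For a finite set $E$ of comparisons, put
$$D_E=\operatorname{sat}\{(c,m):(c,c',m,m')\in E\}.$$
Call $E$ *$j$-cyclic* if it contains a comparison $(c,c',m,m')$, with common split $s$, such that $D_E$ has a $j$-cycle at $s$ satisfying
$$\alpha(c,c_1),\ \alpha(c',c_1')\ >\ s\ >\ \beta(m,m_1),\ \beta(m',m_1').\tag{E.1}$$
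By Claim B, copies of $j$-cyclic sets are $j$-cyclic.

We first show that a $j$-cyclic set is not generic. Let $A$ be any finite set of comparisons, and let $W$ be the union of the supports of all profiles in $A$. For $t\in W$, choose all values of $\phi_t,\psi_t:\mathbb Q\to\{0,1\}$ by independent fair coins. For $t\notin W$, put $\phi_t=\psi_t=0$. Define $f$ as in Lemma 4, and choose an independent uniform residue $r$ modulo $j+1$.

Keep a comparison $(c,c',m,m')\in A$ with common split $s$ if
$$\phi_s(c(s))\ne\phi_s(c'(s)),\qquad\psi_s(m(s))\ne\psi_s(m'(s)),\qquad f(c,m)\equiv r\pmod{j+1}.$$
We have $s\in W$, $c(s)\ne c'(s)$ and $m(s)\neq m'(s)$. So each comparison is kept with probability $1/(4(j+1))$, and some realization keeps at least that fraction of $A$.

If $E'$ consists of kept comparisons, then $f\equiv r$ on $D_{E'}$ by (5.1). A $j$-cycle satisfying (E.1) would then give $0\equiv\pm j\pmod{j+1}$ by (5.2), which is false. So the kept set has no $j$-cyclic subset. This proves that $j$-cyclic sets are not generic.

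Let $e_s$ be the profile equal to $1$ at $s$ and $0$ elsewhere. Consider the $N4^{N-1}$ comparisons
$$A_N'=\{(c,\,c+e_s,\,m,\,m+e_s):\ (c,m)\in A_N,\ 1\le s\le N,\ c(s)=m(s)=0\}.$$

Let $E\subseteq A_N'$ be generic. Then $D_E$ is a saturated subset of $A_N$. For each comparison $(c,c+e_s,m,m+e_s)\in E$, we have $(c,m)\in D_E$.

Moreover, $D_E$ has no cycle based at $(c,m,s)$. Its profiles take only the values $0$ and $1$, so such a cycle would satisfy (E.1) and make $E$ $j$-cyclic for some $j$. Lemma 5 with $a=b=0$ now gives $|E|\le3N^{-1/4}|A_N'|$.

### E.3. The Ramsey property

A topological group is *extremely amenable* if each of its continuous actions on a non-empty compact Hausdorff space has a fixed point.

We use the following theorem of Nguyen Van Thé (2009), obtained through the correspondence of Kechris, Pestov, and Todorčević (2005). Let $S\subseteq(0,\infty)$ be countable, and consider the finitely supported functions $S\to\mathbb Q$. Let the distance between two distinct functions be the largest coordinate at which they differ, and order them by their values at that coordinate. Then the group of order-preserving isometries, with the topology of pointwise convergence on the discrete set, is extremely amenable.

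The distances $2^{-\alpha}$ on $C$ and $2^{\beta}$ on $M$ are of this form. So $G_C$ and $G_M$ are extremely amenable. So is $G=G_C\times G_M$, because $G_M$ acts on the compact set of fixed points of $G_C$.

Let $\chi$ be a finite colouring of the analogy class of a tuple $\bar a$ in $\mathcal L_{\rm comp}$, and let $B$ be a finite set of comparisons. The group $G$ acts continuously on the compact space of colourings with the same set of colours. Hence the closure of $\{\chi\circ g:g\in G\}$ contains a $G$-invariant colouring $\chi^*$.

By Claim B, the $\chi^*$-colour of a tuple depends only on its set of splits $\Lambda$. All these sets have the same size $\ell$. So $\chi^*$ defines a finite colouring of the $\ell$-element subsets of $\mathbb Q$. By Ramsey's theorem, there is an infinite $J\subseteq\mathbb Q$ all of whose $\ell$-element subsets have the same colour.

An increasing bijection of $\mathbb Q$ moves $B$ to a copy $B'$ with $\Lambda(B')\subseteq J$. Then $\chi^*$ is constant on the tuples in $B'$ that are analogous to $\bar a$. There are finitely many such tuples, so some $\chi\circ g$ agrees with $\chi^*$ on all of them. Hence $gB'$ is a copy of $B$ in which all tuples analogous to $\bar a$ have the same $\chi$-colour. ∎
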